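# Player-wise sample complexity of monotone stochastic generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many gradient samples each agent of a risk-neutral stochastic generalized Nash equilibrium problem must draw when the agents have different oracles and request different accuracies. The pseudogradient is monotone and $L$-Lipschitz, and the local strategy sets have diameter at most $D$. Agent $i$ has an oracle of variance $\sigma_i^2$ and wants its own optimality condition to hold within $\epsilon_i$. Let $h_i$ be the largest integer $k$ such that at least $k$ agents request accuracy $\epsilon_i/k$ or better. We give a multirate variance-reduced scheme that meets all requests with high probability, while agent $i$ draws
$$\tilde{\mathcal O}\Big(1+\frac{\sigma_i^2}{\epsilon_i^2}+\sqrt{h_i}\,\frac{LD}{\epsilon_i}\Big)$$
samples. The hidden factor is polylogarithmic in the number of agents, the inverse failure probability and $(LD+\max_j\epsilon_j)/\min_j\epsilon_j$. Oracle $i$ may have a persistent bias as large as $\epsilon_i$ divided by such a factor. The scheme uses exact, sample-free backward steps, which are local in the absence of coupling constraints. When the dimension is unrestricted, we prove matching lower bounds for randomized algorithms, however large the finite budgets of the other agents. The statistical term is necessary for every agent, and the deterministic term for every agent except possibly a unique most demanding one.

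**Index Terms.** Stochastic generalized Nash equilibrium, variance reduction, oracle complexity, multi-agent systems.

## I. Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), $N$ agents minimize expected costs subject to shared constraints. Each agent learns about its cost from its own data or simulator. Operator splitting [2] provides distributed methods for such games, and Tao et al. [1] studied their complexity when samples are expensive. Their double-loop variance-reduced scheme converges linearly under strong monotonicity and vanishing bias. Under mere monotonicity and with unbiased oracles, it reaches an expected gap $\epsilon$ with $\mathcal O(\epsilon^{-3})$ samples.

The complexity of solving the game as a whole is now well understood. Stochastic mirror-prox needs $\mathcal O(\epsilon^{-2})$ samples for the gap [3]. Recursive regularization [4] gives $\tilde{\mathcal O}(\epsilon^{-2})$ for the Euclidean residual, both without constraints [5] and for variational inequalities and inclusions [6], [7]. Other work uses the division into players. For zero-sum polymatrix games with exact gradients, [8] bounds the largest individual regret with logarithmic dependence on $N$. Player sampling is studied in [9]. Separate block oracles are considered in [10], [11], with exact evaluations and a joint accuracy criterion.

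These results prescribe one accuracy for the entire game. Sampling costs, however, are paid individually, and agents differ in both their data and their needs. If individual requests are met through the Euclidean residual, every agent is charged for the total variance of the network and for the smallest tolerance in it (Table I). How much of this charge is unavoidable?

The answer depends on a single statistic of the tolerances $\epsilon_1,\dots,\epsilon_N>0$:
$$h_i:=\max\big\{k\in\mathbb N,\ k\ge1:\ \#\{j:\epsilon_j\le \epsilon_i/k\}\ge k\big\}.\tag{1}$$
This is the Hirsch index [12] of the ratios $\epsilon_i/\epsilon_j$. Up to logarithms, an agent pays nothing for the noise of its rivals, and nothing for a bounded number of very demanding rivals. It does pay when many rivals are much more demanding, and the price is a factor $\sqrt{h_i}$ in the deterministic term.

**Contributions.** Consider monotone $L$-Lipschitz games whose local strategy sets have diameter at most $D$.

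- One scheme meets all tolerances with $\tilde{\mathcal O}(1+\sigma_i^2/\epsilon_i^2+\sqrt{h_i}LD/\epsilon_i)$ samples for each agent $i$ (Theorem 1). It assumes finite variances, biases at most $\epsilon_i$ divided by a polylogarithm, and exact backward steps. The sampled operators need not be Lipschitz or monotone.
- In unrestricted dimension, both terms are necessary for each agent, with the possible exception of the deterministic term of a unique most demanding agent (Theorem 2). Apart from this exception and the logarithms, the agents attain their individual optima simultaneously.
- Under Slater's condition, the coupling constraints can be handled with one network sum per step. This enlarges the constants and perturbs the capacities by a prescribed amount (Proposition 2).

To our knowledge, these are the first matching sample bounds for individual accuracy requests in monotone games.

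**Table I.** Guarantees under monotonicity, with $\epsilon=\min_j\epsilon_j$ in the last two rows.

| Paper | Criterion | Bias | Samples of agent $i$ |
|---|---|---|---|
| [1] | joint gap | no | $\mathcal O(\epsilon^{-3})$ |
| [6], [7] | joint residual | no | $\tilde{\mathcal O}\big(\sum_j\sigma_j^2/\epsilon^2+\sqrt N LD/\epsilon\big)$ |
| This work | residual $\epsilon_i$ for each agent | $\epsilon_i/\mathrm{polylog}$ | $\tilde{\mathcal O}\big(1+\sigma_i^2/\epsilon_i^2+\sqrt{h_i}LD/\epsilon_i\big)$ |

The scheme has three loops, each built on earlier ideas. The inner loop extends the variance-reduced extragradient method of [13] by keeping one snapshot for each sampling rate. The middle loop is recursive regularization [4]–[6] in a weighted $\ell_1$ geometry, related to the restarts of [14]. Its regularizer combines a function from parameter-free learning [15] with a norm penalty that absorbs errors, like dry friction [16]. The outer loop halves a Tikhonov weight, as in [17]. The step that produces $h_i$ is to stiffen the tolerant agents while the demanding ones are being released. The estimators follow [18], [19]. The lower bound combines a classical bidiagonal instance (see [20]) with a block Krylov argument in the spirit of [21].

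### A. Preliminaries

Norms are Euclidean, and $\|u\|_\lambda^2:=\sum_i\lambda_i\|u_i\|^2$ for positive weights $\lambda_i$. The function $\iota_{\mathsf C}$ is $0$ on $\mathsf C$ and $+\infty$ elsewhere. The Bregman divergence of a differentiable convex function $\psi$ is $B_\psi(u',u):=\psi(u')-\psi(u)-\langle\nabla\psi(u),u'-u\rangle$. If $\Phi-\psi$ is convex and $u$ minimizes $\Phi$, then
$$\Phi(u')\ge\Phi(u)+B_\psi(u',u)\qquad\text{for all }u'.\tag{2}$$

### B. Motivating examples

*1) One expensive simulator in a market.* One agent accepts a coarse tolerance $\epsilon_c$, while the other $N-1\ge1$ agents request $\epsilon_f\le\epsilon_c$. Its index is $\min\{N-1,\lfloor\epsilon_c/\epsilon_f\rfloor\}$, so its deterministic term has order
$$LD\,\min\Big\{\frac{\sqrt N}{\epsilon_c},\ \frac1{\sqrt{\epsilon_c\epsilon_f}}\Big\}.$$
Regularizing each agent with weight $\epsilon_i/D$ suggests the second expression, which is the coupling condition number of strongly convex-concave problems [22]. This prediction is correct in large markets. With two agents, however, the coarse agent's budget depends on $\epsilon_f$ only through logarithms.

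*2) Graded tolerances.* If $\epsilon_j=j\epsilon$, then $h_i=\lfloor\sqrt i\rfloor$. The deterministic term of agent $i$ therefore has order $i^{-3/4}LD/\epsilon$.

## II. Stochastic Generalized Nash Equilibrium Problems

### A. Game Formulation

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{d_i}$ and has cost $J_i(u)=f_i(u_i,u_{-i})+g_i(u_i)$. Put $\mathsf U_i:=\operatorname{dom}g_i$ and $\mathsf U:=\prod_i\mathsf U_i$. The feasible set is
$$\mathsf C:=\{u\in\mathsf U: Au\le b\},\qquad A=[A_1\,|\cdots|\,A_N],\quad b=\textstyle\sum_i b_i\in\mathbb R^m.$$
The pseudogradient $F$ has blocks $F_i:=\nabla_{u_i}f_i$.

**Assumption 1.** Each $f_i(\cdot,u_{-i})$ is convex and continuously differentiable. Each $g_i$ is proper, convex and lower semicontinuous, and $\mathsf U_i$ is compact with diameter at most $D$. The set $\mathsf C$ is nonempty.

**Assumption 2.** $F$ is monotone and $L$-Lipschitz on $\mathsf U$.

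Let $\Psi$ be a closed convex function with domain $\mathsf C$. We say that $u\in\mathsf C$ solves $\mathrm{VI}(\Psi,v)$ if
$$\langle F(u)+v,u'-u\rangle+\Psi(u')-\Psi(u)\ge0\qquad\forall u'\in\mathsf C,\tag{3}$$
that is, if $0\in F(u)+v+\partial\Psi(u)$. For strongly convex $\Psi$, a solution exists by Brouwer's theorem and is unique by monotonicity. With $H:=\sum_ig_i+\iota_{\mathsf C}$, the solutions of $\mathrm{VI}(H,0)$ are the variational equilibria (VE).

**Definition 1.** A point $\hat u$ is an *$(\epsilon_i)$-VE* if it solves $\mathrm{VI}(H,v)$ for some $v$ with $\|v_i\|\le\epsilon_i$ for every $i$.

Such a point is feasible, and it is an exact VE after $\langle v_i,u_i\rangle$ is added to each cost. Taking $u'=(u_i,\hat u_{-i})$ in (3) and using convexity gives the regret bound
$$J_i(\hat u)-\min_{u_i:\,(u_i,\hat u_{-i})\in\mathsf C}J_i(u_i,\hat u_{-i})\le\epsilon_iD\qquad\forall i.\tag{4}$$
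Our upper bound is for Definition 1. Our lower bounds hold already for the weaker requirement (4).

### B. Stochastic Game Setup

The costs $f_i(u)=\mathbb E[\tilde f_i(u,\xi^i)]$ are accessible only through gradient samples.

**Assumption 3.** Whenever agent $i$ draws a batch at a point $u\in\mathsf U$, its samples are i.i.d. conditionally on the past. Their conditional mean $\bar F_i$ satisfies $\|\bar F_i-F_i(u)\|\le\beta_i$, and their conditional mean squared distance from $\bar F_i$ is at most $\sigma_i^2$.

The bias may depend on the past and need not vanish. Simultaneous samples of different agents may be arbitrarily correlated.

## III. Multirate Variance-Reduced Schemes

### A. Regularizers and estimators

Fix a failure probability $\zeta\in(0,1)$. Write $\epsilon:=\min_i\epsilon_i$ and $\bar\epsilon:=\max_i\epsilon_i$, and set
$$\rho:=2+\frac{LD+\bar\epsilon}{\epsilon},\qquad \Lambda:=\Big\lceil80\ln\frac{N\rho}{\zeta}\Big\rceil,\qquad M:=1+\Big\lceil\log_2\frac{\bar\epsilon}{\epsilon}\Big\rceil,$$
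$$\delta_i:=\frac{\epsilon_i}{7M},\qquad\gamma_i:=\frac{\delta_i}{10\Lambda^2},\qquad\theta:=\frac{D}{e^\Lambda-1}.$$
Then $\rho\ge3$, $\Lambda\ge88$ and $M\le\Lambda$. For an anchor $c\in\mathsf C$, define
$$\varphi(d):=(\theta+\|d\|)\ln\Big(1+\frac{\|d\|}{\theta}\Big)-\|d\|,\qquad R_c(u):=\sum_i\gamma_i\big[\varphi(u_i-c_i)+\Lambda\|u_i-c_i\|\big].$$
The function $R_c$ has large curvature near $c$, yet on $\mathsf U$ the $i$-th block of any of its subgradients has norm at most $2\Lambda\gamma_i$.

Agent $i$ uses two estimators. The second depends on a sampling rate $K_i\ge8$, specified below.

- $\mathrm{Med}_i(u,r)$: form $8\Lambda$ averages, each of $1+\lfloor36\sigma_i^2/r^2\rfloor$ samples at $u$. Return one that lies within $2r/3$ of more than half of them, or the first one if none qualifies.
- $\mathrm{Est}_i(u)$: compute $\mathrm{Med}_i(u,K_i\gamma_i/64)$. Then average $1+\lfloor20000\sigma_i^2/(K_i\gamma_i^2)\rfloor$ further samples. Return the projection of this average onto the ball of radius $K_i\gamma_i/32$ centered at the first value.

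All samples of one call form a single batch.

### B. The algorithm

Algorithm 1 treats a strongly monotone problem. Its input is a point $c^1\in\mathsf C$, weights $\lambda_i\ge\lambda_0>0$, and a closed convex $\Psi$ with domain $\mathsf C$ such that $\Psi-\frac12\|\cdot\|_\lambda^2$ is convex. Let $K_i$ and $K$ be the least powers of two with
$$K_i\ge\max\Big\{8,\frac{L}{\sqrt{\lambda_i\lambda_0}}\Big\},\qquad K\ge\max\Big\{8,\frac L{\lambda_0}\Big\}.\tag{5}$$
Put $\mathcal A:=\{8,16,\dots,K\}$ and $T:=256\Lambda^2K$. All coins below are public and independent of the past.

> **Algorithm 1** (multirate solver). Set $\Psi_0:=\Psi$. For each epoch $s=1,\dots,2\Lambda$, perform steps (1)–(3).
>
> (1) Set $\Psi_s:=\Psi_{s-1}+R_{c^s}$. Let $B$ be the Bregman divergence of
> $$\psi(u):=\tfrac12\|u-c^s\|_\lambda^2+\textstyle\sum_i\gamma_i\varphi(u_i-c_i^s).$$
> Initialize snapshots $w^a:=c^s$ for $a\in\mathcal A$, and stored gradients $G_i:=\mathrm{Est}_i(c^s)$. With the current snapshots, write
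> $$\Pi(G):=\arg\min_u\Big\{\langle G,u\rangle+\Psi_s(u)+\sum_{a\in\mathcal A}aB(u,w^a)\Big\}.$$
>
> (2) For $k=1,\dots,T$:
> - Compute $\bar z:=\Pi(G)$.
> - Draw $\chi_a\sim\mathrm{Bernoulli}(a/K)$ for each $a\in\mathcal A$. If $\chi_{K_i}=1$, agent $i$ sets $G_i':=G_i+\frac K{K_i}(\mathrm{Est}_i(\bar z)-G_i)$. Otherwise it sets $G'_i:=G_i$.
> - Compute $z_k:=\Pi(G')$.
> - For each $a$, toss a new coin with success probability $a/K$. On success, set $w^a:=z_k$, and let every agent with $K_i=a$ set $G_i:=\mathrm{Est}_i(z_k)$.
>
> (3) Set $c^{s+1}:=\frac1T\sum_kz_k$.
>
> Finally, put $c:=c^{2\Lambda+1}$ and $\hat G_i:=\mathrm{Med}_i(c,\gamma_i/2)$. Return
> $$\hat u:=\arg\min_u\Big\{\langle\hat G,u\rangle+\Psi_{2\Lambda}(u)+\sum_i\gamma_i\|u_i-c_i\|\Big\}.$$

The outer loop has stages $t=1,\dots,M$, with parameters
$$\tau_t:=2^{M-t}\epsilon,\qquad N_t:=\#\{j:\epsilon_j<2\tau_t\},\qquad\mu_i^t:=\frac{\max\{\epsilon_i,\tau_t\}}{2D},\qquad\omega_i^t:=\frac{\delta_i^2}{\tau_tN_tD}\quad(t\ge2),$$
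and $\omega_i^1:=0$. The sequence $N_t$ is nonincreasing and at least $1$.

> **Algorithm 2** (continuation). Choose $u^0\in\mathsf C$. For $t=1,\dots,M$, let $u^t$ be the output of Algorithm 1 with $c^1=u^{t-1}$, $\lambda_i=\mu_i^t+\omega_i^t$, $\lambda_0=\tau_t/(2D)$ and
> $$\Psi^t(u):=H(u)+\sum_i\frac{\mu_i^t}2\|u_i-u_i^0\|^2+\sum_{l=2}^t\sum_i\Big[3\delta_i\|u_i-u_i^{l-1}\|+\frac{\omega_i^l}2\|u_i-u_i^{l-1}\|^2\Big].$$
> Return $u^M$.

We call the minimizations in Algorithm 1 *backward steps* and assume that they are solved exactly. They use no samples. Their objectives are strongly convex and separable across agents, apart from the constraint $Au\le b$. Without that constraint, each agent solves its own block. Besides the coins, the agents share only $N,L,D,\zeta,\epsilon,\bar\epsilon$ and the counts $N_t$ as parameters. Section IV-D decentralizes the coupling constraint.

## IV. Convergence Analysis

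### A. Background

Assumptions 1–3 are in force throughout this section, together with
$$\beta_i\le\frac{\epsilon_i}{3360\Lambda^3}\qquad\forall i,\tag{6}$$
which implies $\beta_i\le\gamma_i/48$.

Within an epoch with anchor $c$, put $r_i(u):=\theta+\|u_i-c_i\|$. Let $B_i$ be the Bregman divergence of $u\mapsto\varphi(u_i-c_i)$, so that
$$B(u,u')=\tfrac12\|u-u'\|^2_\lambda+\sum_i\gamma_iB_i(u,u').$$

**Lemma 1.** (a) If $\|d\|\le D$, then $0\le\varphi(d)\le\Lambda\|d\|$ and $\|\nabla\varphi(d)\|\le\Lambda$.

(b) For $0\le\alpha\le1/4$ and all $u,u'$,
$$\alpha\|u_i-u_i'\|\le B_i(u,u')+\alpha^2\min\{r_i(u),r_i(u')\}.\tag{7}$$

*Proof.* We have $\varphi(0)=0$, and the radial derivative of $\varphi$ is $\ln(1+\|d\|/\theta)$. This gives (a).

The Hessian of $\varphi$ has radial eigenvalue $1/(\theta+\|d\|)$. Its tangential eigenvalue $\ln(1+\|d\|/\theta)/\|d\|$ is at least as large. Write $e:=\|u_i-u_i'\|$, and let $r$ be the minimum in (7). Taylor's formula yields $B_i(u,u')\ge e^2/(2(r+e))$. If $e\ge r$, this is at least $e/4\ge\alpha e$. Otherwise it is at least $e^2/(4r)\ge\alpha e-\alpha^2r$. ∎

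Say that a call $\mathrm{Med}_i(u,r)$ *fails* if its output is farther than $r$ from $\bar F_i$. In the *idealized run*, every failed output is replaced by $\bar F_i$. The actual and idealized runs coincide until the first failure.

**Lemma 2.** Each call of $\mathrm{Med}_i$ fails with conditional probability at most $e^{-\Lambda}$. In the idealized run, the error $e_i:=\mathrm{Est}_i(u)-F_i(u)$ satisfies, conditionally on the past,
$$\|\mathbb Ee_i\|\le\frac{\gamma_i}{24},\qquad\mathbb E\|e_i\|^2\le\nu_i^2:=\frac{K_i\gamma_i^2}{4608},\qquad\|e_i\|\le\frac{K_i\gamma_i}{16}.\tag{8}$$

*Proof.* By Chebyshev's inequality, each average is within $r/3$ of $\bar F_i$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$. In that case a qualifying average exists, and every qualifying average is within $r$ of $\bar F_i$.

Let $X$ be the last average in $\mathrm{Est}_i$, let $X'$ be its projection, and put $R:=K_i\gamma_i/32$. Condition on the center of the ball, which is within $R/2$ of $\bar F_i$. Then $\|X'-\bar F_i\|\le\min\{\|X-\bar F_i\|,3R/2\}$, and
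$$\|X'-X\|\le\big(\|X-\bar F_i\|-R/2\big)_+\le\frac{\|X-\bar F_i\|^2}{2R}.$$
Moreover, $\mathbb EX=\bar F_i$ and $\mathbb E\|X-\bar F_i\|^2\le K_i\gamma_i^2/20000$. The three quantities in (8) are therefore at most
$$\frac{\gamma_i}{1250}+\beta_i,\qquad\frac{K_i\gamma_i^2}{10000}+2\beta_i^2,\qquad\frac{3K_i\gamma_i}{64}+\beta_i,$$
respectively. Now use $\beta_i\le\gamma_i/48$ and $K_i\ge8$. ∎

### B. Convergence analysis under strong monotonicity

We analyze the idealized run of Algorithm 1 for weights satisfying
$$\frac{\epsilon}{2D}\le\lambda_0\le\lambda_i\le\frac{2\rho^2\epsilon}{D}.\tag{9}$$
Then $K\le4\rho$ and $|\mathcal A|\le\Lambda$. Let $x^s$ solve $\mathrm{VI}(\Psi_s,0)$, and define
$$P(d):=\sum_i\gamma_i\|d_i\|+\frac{\|d\|_\lambda^2}{2\Lambda},\qquad p_s:=P(x^s-c^s),\qquad q_s:=P(x^s-c^{s+1}),\qquad\Theta:=\theta\sum_i\gamma_i.$$

**Lemma 3.** Conditionally on the history before epoch $s$, we have $\mathbb E q_s\le(p_s+\Theta)/4$.

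*Proof.* Write $x=x^s$, $c=c^s$ and $W:=\sum_i\gamma_ir_i(x)\le p_s+\Theta$.

*Step 1: one iteration.* Put $z=z_k$ and $S:=\sum_{a\in\mathcal A}a\ge K$. The objective defining $\Pi$ remains convex after $(S+1)\psi$ is subtracted. Apply (2) at $\bar z$ with test point $z$, and at $z$ with test point $x$. Adding the two inequalities gives
$$\langle G',\bar z-x\rangle+\Psi_s(\bar z)-\Psi_s(x)+(S+1)B(x,z)\le\sum_aaB(x,w^a)+\Delta,\tag{10}$$
where
$$\Delta:=\langle G'-G,\bar z-z\rangle-KB(z,\bar z)-\sum_aaB(\bar z,w^a).$$
The point $x$ minimizes $\langle F(x),\cdot\rangle+\Psi_s$. Hence (2) and monotonicity imply
$$\langle F(\bar z),\bar z-x\rangle+\Psi_s(\bar z)-\Psi_s(x)\ge B(\bar z,x).$$
Let $\mathbb E_k$ denote expectation given the history before the coins $\chi_a$ are drawn. By (8), $\|\mathbb E_kG_i'-F_i(\bar z)\|\le\gamma_i/24$. By (7),
$$\sum_i\frac{\gamma_i}{24}\|\bar z_i-x_i\|\le B(\bar z,x)+\frac W{576}.$$
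Let $V_k:=K\sum_a\mathbb EB(x,w^a)$, evaluated at the start of iteration $k$. The snapshot rule gives $V_{k+1}=V_k+\mathbb E[SB(x,z)-\sum_aaB(x,w^a)]$. Taking expectations in (10), we obtain
$$V_{k+1}+\mathbb EB(x,z_k)\le V_k+\frac W{576}+\mathbb E\Delta.\tag{11}$$

*Step 2: stale gradients.* Write $G_i=F_i(w^{K_i})+e_i$. Let $e_i'$ be the error of $\mathrm{Est}_i(\bar z)$ if that call is made, and zero otherwise. Then
$$G_i'-G_i=\chi_{K_i}\frac K{K_i}\big(Q_i+e_i'-e_i\big),\qquad Q_i:=F_i(\bar z)-F_i(w^{K_i}).$$
Young's inequality gives
$$\mathbb E_k\Big[\chi_{K_i}\frac K{K_i}\langle Q_i,\bar z_i-z_i\rangle-\frac{K\lambda_i}2\|\bar z_i-z_i\|^2\Big]\le\frac{\|Q_i\|^2}{2K_i\lambda_i}.$$
Agents with $K_i=a$ share one snapshot, and (5) gives $L^2\le a^2\lambda_i\lambda_0$ for them. By Lipschitz continuity,
$$\sum_{i:K_i=a}\frac{\|Q_i\|^2}{2a\lambda_i}\le\frac{a\lambda_0}2\|\bar z-w^a\|^2\le\frac a2\|\bar z-w^a\|_\lambda^2.$$
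Thus the quadratic parts of the divergences in $\Delta$ absorb all terms containing $Q_i$.

*Step 3: sampling errors.* Fix $i$, and write $w=w^{K_i}$ and $\alpha:=\|e_i'-e_i\|/(K_i\gamma_i)\le1/8$. By (7),
$$\chi_{K_i}\frac K{K_i}\langle e_i'-e_i,\bar z_i-z_i\rangle-K\gamma_iB_i(z,\bar z)\le\chi_{K_i}K\gamma_i\alpha^2r_i(\bar z).$$
The $\mathbb E_k$-expectation of the right side is at most $K_i\gamma_i\bar\alpha\, r_i(\bar z)$, where
$$\bar\alpha:=\frac{2(\nu_i^2+\|e_i\|^2)}{(K_i\gamma_i)^2}\le\frac14.$$
A second application of (7) gives
$$\bar\alpha\, r_i(\bar z)\le\bar\alpha\, r_i(w)+\bar\alpha\|\bar z_i-w_i\|\le2\bar\alpha\, r_i(w)+B_i(\bar z,w).$$
The resulting term $K_i\gamma_iB_i(\bar z,w)$ is cancelled in $\Delta$.

In each iteration, a fresh coin either keeps the pair $(w,e_i)$ or replaces it by a point and a new error drawn at that point. Induction on $k$ and (8) therefore show that $\mathbb E[\|e_i\|^2r_i(w)]\le\nu_i^2\,\mathbb Er_i(w)$. Together with Step 2, this yields
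$$\mathbb E\Delta\le\sum_i\frac{8\nu_i^2}{K_i\gamma_i}\mathbb Er_i(w^{K_i})=\frac1{576}\sum_i\gamma_i\mathbb Er_i(w^{K_i}).\tag{12}$$

*Step 4: summation.* Inequality (7) with $\alpha=1/4$ gives $r_i(w)\le\frac54r_i(x)+4B_i(x,w)$. Let $X_{i,k}:=\mathbb EB_i(x,w^{K_i})$ at the start of iteration $k$. Then (11) and (12) become
$$V_{k+1}+\mathbb EB(x,z_k)\le V_k+\frac W{256}+\frac1{144}\sum_i\gamma_iX_{i,k}.$$
Since $X_{i,k+1}=(1-\frac{K_i}K)X_{i,k}+\frac{K_i}K\mathbb EB_i(x,z_k)$, we have
$$\sum_{k=1}^TX_{i,k}\le KB_i(x,c)+\sum_{k=1}^T\mathbb EB_i(x,z_k).$$
Lemma 1(a) gives $B(x,c)=\psi(x)\le\Lambda p_s$, and hence $V_1\le K\Lambda^2p_s$. For $Z:=\sum_k\mathbb EB(x,z_k)$ it follows that
$$Z\le K\Lambda^2p_s+\frac{TW}{256}+\frac{K\Lambda p_s+Z}{144}.$$
Consequently $Z\le2K\Lambda^2p_s+TW/128$, so $Z/T\le(p_s+\Theta)/64$.

Finally, (7) with $\alpha=1/8$ gives $P(x-z_k)\le8B(x,z_k)+W/8$. By convexity of $P$,
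$$\mathbb Eq_s\le\frac{8Z}T+\frac W8\le\frac{p_s+\Theta}4.\qquad∎$$

**Lemma 4.** We have $p_{s+1}\le2q_s$.

*Proof.* Write $x=x^s$, $x'=x^{s+1}$ and $c=c^{s+1}$. Apply (2) to the two solutions with the function $\frac12\|\cdot\|_\lambda^2$, add, and use monotonicity. This gives $R_c(x')+\|x'-x\|_\lambda^2\le R_c(x)$. By Lemma 1(a),
$$\Lambda\sum_i\gamma_i\|x_i'-c_i\|+\|x'-x\|_\lambda^2\le2\Lambda\sum_i\gamma_i\|x_i-c_i\|.$$
Combine this with $\frac12\|x'-c\|_\lambda^2\le\|x'-x\|_\lambda^2+\|x-c\|_\lambda^2$ and divide by $\Lambda$. ∎

**Proposition 1.** Suppose (9) holds. In the idealized run, with probability at least $1-e^{-\Lambda/2}$, the output of Algorithm 1 solves $\mathrm{VI}(\Psi,v)$ for some $v$ with $\|v_i\|\le\delta_i$ for all $i$.

*Proof.* Choose units in which $D=\epsilon=1$. Then $L\le\rho$, $\lambda_0\ge1/2$, $p_1\le2N\rho^2$ and $\Theta\le2N\rho^2e^{-\Lambda}$. Lemmas 3 and 4 give $\mathbb Ep_{s+1}\le(\mathbb Ep_s+\Theta)/2$, and hence $\mathbb Eq_{2\Lambda}\le2N\rho^2e^{-\Lambda}$. By Markov's inequality,
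$$q_{2\Lambda}\le2N\rho^2e^{-\Lambda/2}\tag{13}$$
with the stated probability.

Write $x=x^{2\Lambda}$ and $c=c^{2\Lambda+1}$. The optimality of $x$ and $\hat u$, together with strong convexity, gives
$$\lambda_0\|\hat u-x\|^2+\sum_i\gamma_i\|\hat u_i-c_i\|\le\sum_i\gamma_i\|x_i-c_i\|+\langle\hat G-F(x),x-\hat u\rangle.$$
Since $\|\hat G_i-F_i(c)\|\le\gamma_i$, the inner product is at most
$$\sum_i\gamma_i\big(\|x_i-c_i\|+\|\hat u_i-c_i\|\big)+L\|c-x\|\,\|\hat u-x\|.$$
Cancel the common sum and apply Young's inequality to get
$$\|\hat u-x\|^2\le\frac4{\lambda_0}\sum_i\gamma_i\|x_i-c_i\|+\frac{L^2}{\lambda_0^2}\|c-x\|^2.$$
It follows that $\|\hat u-c\|^2\le4\Lambda(1+L^2/\lambda_0^2)\,q_{2\Lambda}/\lambda_0$. On the event (13), the choice of $\Lambda$ yields
$$L^2\|\hat u-c\|^2\le80N\rho^6\Lambda e^{-\Lambda/2}\le(14\Lambda)^{-2}\le\min_i\delta_i^2/4.$$
The optimality condition for $\hat u$ reads $0\in F(\hat u)+v+\partial\Psi(\hat u)$. Here $v$ is the sum of $\hat G-F(\hat u)$, subgradients of the $2\Lambda$ regularizers $R_{c^s}$, and a subgradient of the last penalty. Therefore
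$$\|v_i\|\le\gamma_i+L\|\hat u-c\|+4\Lambda^2\gamma_i+\gamma_i\le\delta_i.\qquad∎$$

### C. Convergence analysis under monotonicity

The weights $\omega_i^t$ can be far larger than $\epsilon_i/D$, which is what allows a tolerant agent to sample rarely. The next lemma shows that the agent moves too little for these weights to distort its optimality condition.

**Lemma 5.** Suppose each $u^t$, $1\le t\le M$, solves $\mathrm{VI}(\Psi^t,v^t)$ with $\|v_i^t\|\le\delta_i$ for all $i$. Then
$$\omega_i^t\|u_i^M-u_i^{t-1}\|\le\delta_i/2\qquad\text{for all }i\text{ and }2\le t\le M.$$

*Proof.* Put $E:=\Psi^t-\Psi^{t-1}$ on $\mathsf C$ and $d:=u^t-u^{t-1}$. Test (3) for each of $u^t$ and $u^{t-1}$ at the other point. Adding and using monotonicity gives
$$E(u^t)-E(u^{t-1})\le2\sum_i\delta_i\|d_i\|.$$
The difference $\mu_i^{t-1}-\mu_i^t$ lies in $[0,\tau_t/(2D)]$ and is nonzero for at most $N_t$ agents. Hence
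$$E(u^{t-1})\le0,\qquad E(u^t)\ge3\sum_i\delta_i\|d_i\|-\frac{\tau_tN_tD}4.$$
We conclude that $\sum_i\delta_i\|d_i\|\le\tau_tN_tD/4$. Since $\tau_t$ halves and $N_t$ does not increase, summing over the stages $t,\dots,M$ gives $\delta_i\|u_i^M-u_i^{t-1}\|\le\tau_tN_tD/2$. The claim follows from the definition of $\omega_i^t$. ∎

**Theorem 1 (Player-wise complexity).** Let Assumptions 1–3 and the bias bound (6) hold, and let the backward steps be exact. With probability at least $1-\zeta$, Algorithm 2 returns an $(\epsilon_i)$-VE and every agent $i$ draws at most
$$C\Lambda^6\Big(1+\sqrt{h_i}\,\frac{LD}{\epsilon_i}\Big)+C\Lambda^{11}\frac{\sigma_i^2}{\epsilon_i^2}\tag{14}$$
samples, where $C$ is an absolute constant. The number of backward steps is $\mathcal O(\Lambda^4(1+LD/\epsilon))$.

*Proof.* *Accuracy.* Since $\epsilon\le\tau_t<2\bar\epsilon$, the weights of every stage satisfy (9). By Proposition 1, the hypothesis of Lemma 5 holds in the idealized run, except with probability $Me^{-\Lambda/2}\le\zeta/3$.

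On this event, move a subgradient of each regularizer in $\Psi^M$ into the perturbation vector. Then $u^M$ solves $\mathrm{VI}(H,v)$, where
$$\|v_i\|\le\mu_i^MD+\delta_i+(M-1)\big(3\delta_i+\tfrac12\delta_i\big)\le\frac{\epsilon_i}2+\frac72M\delta_i=\epsilon_i.$$

*Sampling rates.* Fix a stage $t$, and put $\kappa_i:=L/\sqrt{\lambda_i\lambda_0}$. If $\tau_t\ge\epsilon_i$, which includes the case $t=1$, then $\kappa_i\le2LD/\epsilon_i$. Otherwise, the bounds $\lambda_i\ge\mu_i^t$ and $\lambda_i\ge\omega_i^t$ give
$$\kappa_i\le\min\Big\{\frac{2LD}{\sqrt{\epsilon_i\tau_t}},\ \frac{LD\sqrt{2N_t}}{\delta_i}\Big\}\le\frac{10MLD}{\epsilon_i}\sqrt{\eta},\qquad\eta:=\min\Big\{\frac{\epsilon_i}{\tau_t},N_t\Big\}.$$
We claim that $\eta\le4h_i$. This is clear if $\eta<2$. Otherwise, let $k:=\lfloor\eta/2\rfloor\ge\eta/4$. There are $N_t\ge k$ agents with $\epsilon_j<2\tau_t\le2\epsilon_i/\eta\le\epsilon_i/k$, so $h_i\ge k$. Thus, at every stage,
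$$K_i=\mathcal O\big(1+\Lambda\sqrt{h_i}\,LD/\epsilon_i\big).\tag{15}$$

*Sample counts.* In one epoch, agent $i$ calls $\mathrm{Est}_i$ once at initialization and then a binomial number of times, with mean $2TK_i/K=512\Lambda^2K_i$. By Chernoff's bound, that number exceeds twice its mean with probability at most $e^{-\Lambda}$. There are at most $2\Lambda^2$ epochs in total, so a union bound over agents and epochs costs at most $\zeta/3$.

Each call uses $\mathcal O(\Lambda(1+\sigma_i^2/(K_i\gamma_i^2)))$ samples. Including the final call of each stage, agent $i$ draws
$$\mathcal O\big(\Lambda^5(\max_tK_i+\sigma_i^2/\gamma_i^2)\big)$$
samples. Now (15) and $\gamma_i\ge\epsilon_i/(70\Lambda^3)$ give (14).

*The actual run.* There are at most $5120N\rho\Lambda^4$ calls of the routines $\mathrm{Med}_i$. By Lemma 2, the actual and idealized runs differ with probability at most $5120N\rho\Lambda^4e^{-\Lambda}\le\zeta/3$.

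Finally, each stage has $4\Lambda T+1$ backward steps, and $K=\mathcal O(1+LD/\epsilon)$. ∎

Stopping the algorithm when an agent would exceed (14) makes all budgets deterministic and preserves the success probability. We have not optimized the constants or the powers of $\Lambda$.

### D. Distributed treatment of the coupling constraints

Suppose that some $\bar u\in\mathsf U$ satisfies $A\bar u\le b-N\varsigma\mathbf 1$ with $\varsigma>0$. Put $g:=\sum_ig_i$, and let $\Gamma$ be a constant such that
$$\langle F(u),\bar u-u\rangle+g(\bar u)-g(u)\le N\Gamma\qquad\forall u\in\mathsf U.$$
Choose $0<\epsilon_0\le\varsigma/2$ and $Y>2(\Gamma+\bar\epsilon D)/\varsigma$.

**Proposition 2.** Let Assumptions 1–3 and the conditions above hold. Replace $L$ by $L+\max_i\|A_i\|$ and $D$ by $\max\{D,2Y\}$. Compute the parameters of Section III for $2N$ agents, the additional $N$ having tolerance $\epsilon_0$, and assume (6).

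Then there is a scheme whose backward steps each require only local minimizations and one network sum of vectors in $\mathbb R^m$. With probability at least $1-\zeta$, it returns an $(\epsilon_i)$-VE of the game with a capacity vector $b'$ satisfying $\|b'-b\|\le N\epsilon_0$. On that event, (14) holds with $h_i$ replaced by $\max\{h_i,\epsilon_i/\epsilon_0\}$.

*Proof.* As in [1], [2], give agent $i$ a price copy $y_i$, here restricted to $\mathsf Y:=\{y\ge0:\|y\|\le Y\}$. Add $\langle y_i,A_iu_i-b_i\rangle$ to its cost. Let an auxiliary agent with an exact oracle choose $y_i$ to minimize the negative of this term. Replace $Au\le b$ by the constraint $y_1=\dots=y_N$.

The new pseudogradient has blocks $F_i(u)+A_i^\top y_i$ and $b_i-A_iu_i$. It is monotone with the stated Lipschitz constant, so Theorem 1 applies. In (1), the auxiliary agents are counted only for $k\le\epsilon_i/\epsilon_0$, which gives the bound on the index.

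The primal backward steps are now local. All price copies have the same anchors and parameters, so their step requires only the sum of their linear coefficients.

Let $(\hat u,\hat y)$ be the output. Let $b'$ be $b$ plus the sum of the perturbations of the price blocks, so that $\|b'-b\|\le N\epsilon_0$. For all $u\in\mathsf U$ and $y\in\mathsf Y$,
$$\langle F(\hat u)+v+A^\top\hat y,u-\hat u\rangle+g(u)-g(\hat u)\ge0,\qquad\langle b'-A\hat u,y-\hat y\rangle\ge0.$$
Take $u=\bar u$ and $y=0$, and add. With the original $D$ and $\bar\epsilon$, this gives
$$\frac{N\varsigma}2\|\hat y\|_1\le\langle\hat y,b'-A\bar u\rangle\le N(\Gamma+\bar\epsilon D).$$
Hence $\|\hat y\|<Y$, and the second inequality extends to all $y\ge0$. The two inequalities are then the KKT conditions of the perturbed game with capacity $b'$. ∎

## V. Lower Bounds

We now allow any randomized, centralized algorithm. It may query any agent's oracle at any profile, and it has a finite budget $n_j$ for each agent $j$. The budgets may depend on $N$, $L$, $D$, the variances and the tolerances, but not on the dimensions $d_j$.

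**Theorem 2.** Suppose such an algorithm achieves (4) with probability at least $2/3$ on every game satisfying Assumptions 1–3 with unbiased oracles and no coupling constraints. Then the following hold for each agent $i$.

(a) $n_i\ge\sigma_i^2/(81\epsilon_i^2)$.

(b) If $\epsilon_j\le\epsilon_i$ for some $j\ne i$, then $n_i+1\ge\sqrt{h_i}\,LD/(32\epsilon_i)$.

*Proof.* Agents not mentioned in a construction have constant costs.

(a) Assume $\sigma_i>0$. Let $\mathsf U_i=[-D/2,D/2]$ and $f_i=\pm3\epsilon_iu_i$, with Gaussian gradient noise of variance $\sigma_i^2$. An output satisfying (4) identifies the sign. The two laws of the observations must therefore be at total variation distance at least $1/3$. Their Kullback–Leibler divergence is at most $18n_i\epsilon_i^2/\sigma_i^2$, and Pinsker's inequality gives the claim.

(b) *The game.* Put $h:=h_i$. There is a set $\mathcal J$ of $h$ agents other than $i$ with tolerances at most $\epsilon_i/h$. This follows from (1) if $h\ge2$, and from the hypothesis if $h=1$. Set
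$$k:=n_i+1,\qquad n:=\sum_jn_j,\qquad p:=8k^2(n+1),\qquad R:=\frac D2,\qquad\alpha:=\frac R{\sqrt k}.$$
We work in $\mathbb R^{k\times p}$ with the Frobenius norm. Define a linear map $\mathcal M$ on rows by $(\mathcal MX)_l=(X_l-X_{l-1})/2$, with $X_0=0$. Then $\|\mathcal M\|\le1$. Let $X^\circ$ have all entries of its first column equal to $\alpha$ and all other entries zero, so that $\|X^\circ\|=R$. The matrix $Q:=\mathcal MX^\circ$ has the single nonzero entry $Q_{11}=\alpha/2$.

Let $O_1,O_2$ be independent Haar orthogonal maps of this space. Agent $i$ and the agents in $\mathcal J$ choose points in its ball of radius $R$. With $r(u_i):=O_2(\mathcal MO_1^\top u_i-Q)$, their costs are
$$f_i=\frac L{\sqrt h}\sum_{j\in\mathcal J}\langle u_j,r(u_i)\rangle,\qquad f_j=-\frac L{\sqrt h}\langle u_j,r(u_i)\rangle\quad(j\in\mathcal J).$$
The pseudogradient is affine, with a skew-symmetric linear part of norm at most $L$. All oracles are exact.

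Agent $i$ can obtain cost zero by playing $O_1X^\circ$. The regrets of these $h+1$ agents at $\hat u$ therefore sum to at least $L\sqrt hR\|r(\hat u_i)\|$. Hence (4) implies
$$L\sqrt h\,R\,\|r(\hat u_i)\|\le\epsilon_iD+h\frac{\epsilon_i}hD=2\epsilon_iD.\tag{16}$$

*What the queries reveal.* We generate $O_1$ and $O_2$ only as they are needed. For $\ell=1,2$, let $\mathsf X_\ell$ be the subspace on which $O_\ell$ has been determined. Given the past, $O_\ell$ is a uniformly random isometry from $\mathsf X_\ell^\perp$ to $(O_\ell\mathsf X_\ell)^\perp$.

Applying $O_\ell$ to a vector adds that vector to $\mathsf X_\ell$. When $O_\ell^\top$ is applied to a vector, its undetermined component is mapped to a uniformly random direction in $\mathsf X_\ell^\perp$. We realize this direction by projecting a fresh standard Gaussian matrix onto $\mathsf X_\ell^\perp$.

Each query applies one transpose. We apply one more to form $\hat X:=O_1^\top\hat u_i$. Thus $n+1$ Gaussian matrices suffice, and we draw them in advance. Let $\mathsf Z\subset\mathbb R^p$ be the span of their rows. It is a uniformly random subspace of dimension $k(n+1)$.

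Let $e_1$ be the first coordinate vector of $\mathbb R^p$. Let $\mathsf E_l$ be the space of matrices whose first $l$ rows lie in $\mathsf Z+\mathbb Re_1$ and whose remaining rows lie in $\mathsf Z$. All the Gaussian matrices belong to $\mathsf E_0$, and
$$Q\in\mathsf E_1,\qquad\mathcal M\mathsf E_l\subset\mathsf E_{l+1},\qquad\mathcal M^\top\mathsf E_l\subset\mathsf E_l.$$
We claim that after $l$ queries to agent $i$, we have $\mathsf X_1\subset\mathsf E_l$ and $\mathsf X_2\subset\mathsf E_{l+1}$. A query to an agent in $\mathcal J$ applies $O_1^\top$, then $X\mapsto\mathcal MX-Q$, then $O_2$. It preserves both inclusions. A query to agent $i$ applies $O_2^\top$, then $\mathcal M^\top$, then $O_1$. It leaves both subspaces inside $\mathsf E_{l+1}$. This proves the claim by induction.

*Conclusion.* Agent $i$ receives at most $k-1$ queries, so the last row of $\hat X$ lies in $\mathsf Z$. Therefore $|\hat X_{k1}|\le R\|\operatorname{proj}_{\mathsf Z}e_1\|$. Since
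$$\mathbb E\|\operatorname{proj}_{\mathsf Z}e_1\|^2=\frac{k(n+1)}p=\frac1{8k},$$
Markov's inequality gives $|\hat X_{k1}|\le\alpha/2$ with probability at least $1/2$.

The entries of the first column of $\mathcal M\hat X-Q$ sum to $(\hat X_{k1}-\alpha)/2$. On the event just described,
$$\|r(\hat u_i)\|\ge\frac{\alpha}{4\sqrt k}=\frac R{4k}.$$
The algorithm succeeds with probability at least $2/3$, so this event intersects the success event. Inequality (16) then gives $L\sqrt hD^2/(16k)\le2\epsilon_iD$, which is (b). ∎

**Remark 1.** The instance in (a) also shows that no algorithm can succeed in general if $\beta_i\ge3\epsilon_i$, since the oracle may then return zero for both signs. The bias condition (6) is thus necessary up to its polylogarithmic factor.

**Remark 2.** Some exception in (b) is needed. For $N=1$ the problem is convex minimization, where acceleration improves on $LD/\epsilon_1$.

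## VI. Conclusion

For monotone Lipschitz SGNEPs with bounded strategy sets, we determined the dimension-free sampling budget of each agent up to polylogarithmic factors, except for the deterministic term of a unique most demanding agent. The statistical term involves only the agent's own variance and tolerance. The other agents enter through the square root of the Hirsch index (1), and no additional sampling on their part removes this factor. One multirate scheme with exact backward steps attains all these budgets at once. The remaining deterministic term, the sharp logarithmic factors and adaptation to unknown variances are open.
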